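# Rigidity of Total Persistence on Random Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

A persistence diagram forgets which samples produce its bars, so two representations can have equal diagrams and unrelated clusters. We prove that this is unlikely on a shared random batch, even when each diagram is reduced to one number. For any two bounded dissimilarities on any probability space, it rarely happens that the degree-zero total persistences of $m$ independent samples agree to within $o(\sqrt m)$ while their labelled dendrograms differ by order $m$. No assumption on dimension, density or smoothness is needed. The scale $\sqrt m$ is optimal, and the error bound is optimal up to iterated logarithms. For Euclidean features of bounded dimension we also prove a converse. As applications, we show that sufficiently accurate topological distillation forces smooth feature maps to induce the same Riemannian metric, and we obtain a recovery theorem for one-directional persistent cross entropy.

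## 1 Introduction

In degree zero, persistent homology records the scales at which the clusters of a point cloud merge (Edelsbrunner et al., 2002). The resulting diagram needs no coordinates, which makes it convenient for comparing the features of different neural networks. In topological knowledge distillation, a student is trained to reproduce the diagram of a teacher on each mini-batch. The comparison can use persistence images (Kim et al., 2024), sorted bar lengths (Nguyen Quang et al., 2026), or the persistent cross entropy (PCE) of Yeom and Jung (2026).

These losses use the two diagrams alone and never see which samples are merged. Other methods keep the sample labels or build a joint filtration. They include topological autoencoders (Moor et al., 2020), representation topology divergence (Barannikov et al., 2022), its degree-zero form RTD-Lite (Tulchinskii et al., 2025), and spanning-tree overlap (You et al., 2026). Yeom and Jung present the absence of a joint diagram as an advantage of PCE. This raises a basic question: does matching separate diagrams transfer any joint structure?

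On a fixed batch it need not, because permuting the student features leaves their diagram unchanged. The closest positive result is the inverse theorem of Solomon et al. (2021, Theorem 20). In its simplest form, it assumes that the diagrams of the Rips $1$-skeleta, which list every pairwise distance, agree within $\varepsilon$ on a family of subsets of sizes $m$, $m-1$ and $m-2$. The family must cover every pair and be closed under deletions within these sizes. All distances then agree within $112m^2\varepsilon$. That theorem does not cover degree zero alone, a single batch size, or agreement only on typical batches. Work on individual diagrams (Beers et al., 2024) and on laws of sampled diagrams (Gómez and Mémoli, 2024; Bleher et al., 2026) does not pair the batches.

We show that one number from one random batch is enough. Let $F$ be the difference of the two total persistences on $m$ independent samples, and let $R$ be the symmetric RTD-Lite divergence between the labelled dendrograms. For all dissimilarities with values in $[0,1]$ and all $m^{-1/2}\le\delta\le1/16$, we prove
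$$
\mathbb E\big[R\,\mathbf 1\{|F|\le\delta\sqrt m\}\big]
\le Cm\,\frac{(\log\log(1/\delta))^2}{\log(1/\delta)},
$$
where $C$ is absolute. No bound of smaller order than $m/\log(1/\delta)$ holds, even if the full diagrams are compared.

This is an anti-concentration inequality for a difference of minimum spanning tree weights. Earlier lower bounds on fluctuations use Euclidean structure or stabilization (Kesten and Lee, 1996; Penrose and Yukich, 2001), a coupling built for the model (Chatterjee, 2019), or a bound on second differences (Schulte and Trapp, 2022). Here the space is arbitrary, and the two trees may depend on each other in any way.

Section 2 fixes the setting, and Section 3 studies the cost of inserting one sample. Section 4 states the rigidity theorem and its converse. Section 5 treats sharpness, smooth feature maps and PCE. The proofs are collected in Appendix A.

## 2 Background and Setup

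### 2.1 Batches and Persistence Diagrams

Let $(\Omega,\mu)$ be a probability space. A **dissimilarity** is a symmetric measurable map $\Omega^2\to[0,1]$. We fix a teacher dissimilarity $a$ and a student dissimilarity $b$. The main example comes from feature maps $f_T,f_S$ and a scale $r_0>0$:
$$
a(x,y)=\min\{1,\|f_T(x)-f_T(y)\|/r_0\},\qquad
b(x,y)=\min\{1,\|f_S(x)-f_S(y)\|/r_0\}. \tag{1}
$$
Everything may depend on the batch size $m$. In particular, $r_0$ can be the typical bar length at that size. The letter $C$ denotes absolute constants.

A **configuration** is a finite family of points, with repetitions treated as separate vertices. We write $U+z$ for insertion, $U\setminus B$ for deletion, and $a(P,Q)$ for the least dissimilarity between $P$ and $Q$. The points $Z,X_1,X_2,\ldots$ are independent with law $\mu$. We put $X_{[n]}=(X_1,\ldots,X_n)$ and call $X=X_{[m]}$ the batch.

The graph $G_r^a(U)$ joins two vertices of $U$ when their dissimilarity is at most $r$. Let $\beta_r^a(U)$ be its number of components. If $U$ has $n\ge1$ points, its finite degree-zero Rips bars have lengths $t_1,\ldots,t_{n-1}$, zeros included. These are the edge weights of a minimum spanning tree. Their sum is the **total persistence** $L_a(U)$.

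Write $t_i'$ for the student lengths. For $\phi\in C^1[0,1]$, set
$$
F_\phi(U)=\sum_i\phi(t_i)-\sum_i\phi(t_i')
=\int_0^1\phi'(r)\big(\beta_r^a(U)-\beta_r^b(U)\big)\,dr. \tag{2}
$$
The choice $\phi(t)=t$ gives $F=L_a-L_b$. If $D_T,D_S$ are the two diagrams, then $|F|\le W_1(D_T,D_S)$, where $W_1$ is the Wasserstein distance in birth–persistence coordinates. A quantity written without an argument is evaluated at $X$.

### 2.2 Comparing Labelled Dendrograms

The components of $G_r^a(U)$, as $r$ varies, form the single-linkage dendrogram. The components for $a\wedge b=\min\{a,b\}$ form the finest common coarsening of the teacher and student partitions. Following Tulchinskii et al. (2025), but without rescaling on each batch, define
$$
R_a=L_a-L_{a\wedge b},\qquad R_b=L_b-L_{a\wedge b},\qquad R=R_a+R_b.
$$
Thus $R$ is the integral over $r$ of the number of merges needed to reconcile the two partitions. It lies in $[0,2m]$ and vanishes exactly when the labelled dendrograms coincide. With $M=\min\{R_a,R_b\}$, we have
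$$
R=|F|+2M. \tag{3}
$$

A joint component made of $j\ge2$ teacher components needs $j-1\ge j/2$ merges. Hence
$$
\#\{\text{vertices isolated in }G_r^a\text{ but not in }G_r^b\}
\le2(\beta_r^a-\beta_r^{a\wedge b}). \tag{4}
$$
Integrating (4) and its mirror image gives $\sum_{x\in U}|a(x,U\setminus x)-b(x,U\setminus x)|\le2R(U)$. So $R$ also controls nearest-neighbour distances sample by sample.

## 3 Insertion Costs

We connect $F$ with $R$ through the effect of adding one point. Section 3.1 defines this effect, and Section 3.2 states the three properties that drive the proof.

### 3.1 Construction

**Definition 1.** For a nonempty configuration $U$ and $z\in\Omega$, define:

1. $k_r^a(z;U)$, the number of components of $G_r^a(U)$ that contain a point $x$ with $a(z,x)\le r$;
2. $I_a(z;U)=L_a(U+z)-L_a(U)$, the **insertion cost**;
3. $J_\phi(z;U)=F_\phi(U+z)-F_\phi(U)$, and $J=I_a-I_b$;
4. the **excess costs**
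$$
\pi_a(U)=\int\min\{1,J(z;U)_+\}\,d\mu(z),\qquad
\pi_b(U)=\int\min\{1,J(z;U)_-\}\,d\mu(z),
$$
and their minimum $\pi=\min\{\pi_a,\pi_b\}$.

Inserting $z$ changes $\beta_r^a$ by $1-k_r^a(z;U)$. Therefore
$$
I_a(z;U)\le a(z,U),\qquad
J_\phi(z;U)=\int_0^1\phi'(r)\big(k_r^b(z;U)-k_r^a(z;U)\big)\,dr. \tag{5}
$$

### 3.2 Properties of Insertion Costs

First, insertion costs barely change when the batch grows by a small fraction.

**Proposition 1.** *For every dissimilarity $a$, every $r$, and $1\le s\le n$,*
$$
\mathbb E\max_{X_{[n]}\subseteq Y\subseteq X_{[n+s]}}
\big|k_r^a(Z;Y)-k_r^a(Z;X_{[n]})\big|\le C(s/n)^{1/6}.
$$

Appendix A.2 contains the proof. It adapts the idea behind the differentiability of the number of percolation clusters per vertex (Aizenman et al., 1987). Related percolation estimates were applied to spanning trees by Chatterjee and Sen (2017).

Second, if both excess costs are substantial, then $F$ is unlikely to fall in a short interval. The application to PCE requires us to allow a perturbation of $F$.

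**Proposition 2.** *Let $1\le s\le m/2$, $\rho\ge1$ and $c\in\mathbb R$. Suppose that $\|\phi'-1\|_\infty\le\varepsilon\le1$, where $\phi$ may depend on $X_{[m-s]}$ and on independent randomness. Then*
$$
\mathbb E\big[\pi\,\mathbf 1\{|F_\phi-c|\le\rho\}\big]
\le C\big(\rho/\sqrt s+(s/m)^{1/6}+\varepsilon\big).
$$

The proof, in Appendix A.3, is an approximate form of the Littlewood–Offord principle for monotone functions (Erdős, 1945).

Third, a small excess cost in one direction bounds the joint divergence in that direction. For $0<\varepsilon\le1/16$, write
$$
\omega(\varepsilon)=\frac{(\log\log(1/\varepsilon))^2}{\log(1/\varepsilon)}.
$$

**Proposition 3.** *If $m^{-1/12}\le\varepsilon\le1/16$, then*
$$
\mathbb E\big[R_a\,\mathbf 1\{\pi_a\le\varepsilon\}\big]\le C\omega(\varepsilon)m.
$$
*The same holds with $a$ and $b$ exchanged.*

This is the main step, and it occupies Appendices A.4–A.6. We show that almost all of $R_a$ is detected by deleting small subtrees and reinserting single points. We then bound how atypical a batch can become under such deletions.

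## 4 Rigidity of Total Persistence

Propositions 2 and 3 combine to give the main result.

**Theorem 1.** *For every probability space, all dissimilarities $a,b$, every $c\in\mathbb R$, and $m^{-1/2}\le\delta\le1/16$,*
$$
\mathbb E\big[M\,\mathbf 1\{|F-c|\le\delta\sqrt m\}\big]\le C\omega(\delta)m.
$$
*In particular,*
$$
\mathbb E\big[R\,\mathbf 1\{|F|\le\delta\sqrt m\}\big]\le C\omega(\delta)m.
$$

See Appendix A.7 for the proof.

The theorem gives a test that uses one held-out batch. The probability that $|F|\le\delta\sqrt m$ and yet $R\ge\varepsilon m$ is at most $C\omega(\delta)/\varepsilon$. Along any sequence of models with $m\to\infty$, it follows that $F/\sqrt m\to0$ in probability implies $\mathbb ER/m\to0$. The same implication holds for every loss that dominates $|F|$, such as $W_1$.

For Euclidean features, two moments of $F$ characterize agreement of the dendrograms.

**Theorem 2.**

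1. *For all dissimilarities, if $\operatorname{Var}F\le\delta m$ and $m^{-1/2}\le\delta\le1/16$, then*
$$\mathbb ER\le|\mathbb EF|+C\omega(\delta)m.$$
2. *Suppose that $a$ and $b$ are nondecreasing functions of Euclidean distances between features in $\mathbb R^d$. Then*
$$
|\mathbb EF|\le\mathbb ER,\qquad
\frac{\operatorname{Var}F}{m}\le C\,3^d\Big(\frac{\mathbb ER+1}{m}\Big)^{1/7}.
$$

*Consequently, for bounded $d$ and arbitrary laws and measurable feature maps,*
$$
\mathbb ER=o(m)\quad\Longleftrightarrow\quad
\mathbb EF=o(m)\ \text{ and }\ \operatorname{Var}F=o(m).
$$

Appendix A.8 gives the proof.

When each point has boundedly many neighbours on average below the truncation scale, $R$ controls the entire local geometry.

**Proposition 4.** *Suppose that $m\mu\{y:(a\wedge b)(x,y)<1\}\le\Lambda\le m/2$ for every $x$. Let $D_T^k,D_S^k$ be the Rips diagrams of the batch in degree $k$. Then*
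$$
\mathbb E\sum_{i<j}|a-b|(X_i,X_j)\le\mathrm e^{2\Lambda}\,\mathbb ER,\qquad
\mathbb E\sum_{k\ge0}W_1(D_T^k,D_S^k)\le C\mathrm e^{3\Lambda}\,\mathbb ER.
$$

This is proved in Appendix A.9. For bounded $\Lambda$, matching one degree-zero number to $o(\sqrt m)$ therefore matches the diagrams of all degrees to $o(m)$.

## 5 Examples and Applications

Section 5.1 shows that Theorem 1 is nearly optimal. Section 5.2 applies it to smooth feature maps, and Section 5.3 treats PCE. The three statements below are proved in Appendices A.10–A.12.

### 5.1 Close diagrams with different clusters

Let $\mu$ be uniform on $\{1,\ldots,q\}\times\{0,1\}^2$. The teacher observes the first and second coordinates, and the student observes the first and third. Each dissimilarity is $0$ when the observations agree and $1$ otherwise.

**Proposition 5.** *For $m^{-1/2}\le\delta\le1/16$, some choice of $q$ gives*
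$$
\mathbb E\big[M\,\mathbf 1\{W_1(D_T,D_S)\le\delta\sqrt m\}\big]\ge\frac{m}{160\log(1/\delta)}.
$$

Thus $o(\sqrt m)$ cannot be replaced by any fixed multiple of $\sqrt m$. In the worst case, the full diagram improves on total persistence by at most a factor $C(\log\log(1/\delta))^2$. We do not know whether this factor is needed.

### 5.2 Smooth feature maps

**Corollary 1.** *Let $\Omega$ be a closed smooth $d$-manifold, let $\mu$ have a continuous positive density, and let $f_T,f_S$ be $C^1$ embeddings into Euclidean spaces. Use (1) with $r_0=m^{-1/d}$. If $F/\sqrt m\to0$ in probability along an unbounded sequence of batch sizes, then $f_T$ and $f_S$ induce the same Riemannian metric on $\Omega$.*

### 5.3 Distillation with persistent cross entropy

Fix $\eta,\tau>0$ and put
$$\phi_u(t)=\frac{t}{1+t}\,\mathrm e^{-(t-u)^2/(2\eta^2)}.$$
By Yeom and Jung (2026, Proposition 2), their teacher-to-student entropy excess equals
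$$
\Delta H_T^S=\frac1{2\tau^2}\sum_i\frac{t_i}{L_a}\,F_{\phi_{t_i}}^2. \tag{6}
$$

This loss can vanish for different diagrams. Let $\eta$ be small and $u=1/2$. Since $\phi_u'(u)>0$ and $\phi_u(1)<\phi_u(u)$, some $u'\in(u,1)$ has $\phi_u(u')=\phi_u(u)$. The constant dissimilarities $a=u$ and $b=u'$ then give $\Delta H_T^S=0$ and $R=(m-1)(u'-u)$. The failure disappears when the teacher has a spread of bar lengths.

**Theorem 3.** *Consider any sequence of models with $m\to\infty$ and $\eta,\tau$ fixed. Suppose that the empirical law of the teacher bar lengths converges weakly in probability to a fixed law with infinite support. If $\Delta H_T^S/m\to0$ in probability, then $\mathbb ER/m\to0$.*

No condition is placed on the student, and the reverse loss is not used.

These results identify what a sufficiently small loss guarantees for large independent batches. They do not show that training reaches such a loss, and the constants are too large to give numerical guarantees at batch size $64$.

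## A Proofs

### A.1 Conventions for spanning trees

We enlarge $\Omega$ so that each point carries an independent uniform mark in $[0,1]$. Pairs are ordered by their $a$-weight, with ties broken by the sum of their marks. None of the quantities above changes. Almost surely the order is strict, and Kruskal's algorithm gives a unique minimum spanning tree $\mathcal T(V)$ on each sampled configuration $V$.

We use three standard facts.

- **(T1)** An edge of $\mathcal T(V)$ is the earliest pair across the cut defined by its removal.
- **(T2)** An edge of $\mathcal T(V)$ belongs to $\mathcal T(U)$ whenever $U\subseteq V$ contains its endpoints.
- **(T3)** A pair $xy$ belongs to $\mathcal T(V)$ exactly when no path from $x$ to $y$ consists of earlier pairs.

The number $k_r^a(x;V\setminus x)$ is at most the degree of $x$ in any spanning forest with the same components as $G_r^a(V)$. The average degree in a forest is below two. By exchangeability,
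$$
\mathbb E\,k_r^a(Z;X_{[n]})\le2\qquad\text{for all }n. \tag{7}
$$

### A.2 Proof of Proposition 1

Fix $a$ and $r$. Write $k(Y)=k_r^a(Z;Y)$ and $q_n=\mathbb Ek(X_{[n]})\in[0,2]$, with $q_0=0$.

*Step 1: reduction to the mean.* Let $U=X_{[n]}$. Call $v\in\{X_{n+1},\ldots,X_{n+s}\}$ *new* if it is a neighbour of $Z$ and is the only such neighbour in its component of $G_r^a(U+v)$. Let $N$ count the new points.

At most $k(X_{[n+1]})$ vertices of $X_{[n+1]}$ are the only neighbour of $Z$ in their component. Exchangeability and (7) give $\mathbb EN\le2s/(n+1)$.

Let $U\subseteq Y\subseteq Y'\subseteq X_{[n+s]}$. At most $k(Y)$ components of $Y'$ contain a neighbour of $Z$ that lies in $Y$. Every other component adjacent to $Z$ contains a new point. Hence $k(Y')\le k(Y)+N$. In particular,
$$
q_{j+1}\le q_j+\frac2{j+1}\qquad(j\ge0). \tag{8}
$$
Moreover, all values $k(Y)$ lie between $k(X_{[n+s]})-N$ and $k(U)+N$. The expectation in the proposition is therefore at most
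$$
q_n-q_{n+s}+4s/n. \tag{9}
$$

*Step 2: a percolation estimate.* On any finite graph, declare each vertex open independently with probability $p\in[1/4,3/4]$. Let $\Phi(p)$ be the expected number of open components divided by the number of vertices. We claim that
$$
|\Phi'(p)-\Phi'(p')|\le C|p-p'|^{1/2}. \tag{10}
$$
Let $\theta_j(p)$ be the probability that a given vertex lies in an open component of size at least $j$. Query this vertex, and then query neighbours of discovered open vertices one at a time. Stop when $j$ open vertices are found or no unqueried neighbour remains.

A transcript with $u$ open and $v$ closed answers has probability $p^u(1-p)^v$. Put $h=u/p-v/(1-p)$. The transcript probabilities sum to one, and differentiating this identity once and twice gives
$$
\mathbb Eh=0,\qquad
\mathbb Eh^2=\mathbb E\Big[\frac u{p^2}+\frac v{(1-p)^2}\Big].
$$
Since $u\le j$, the first identity gives $\mathbb Ev\le3j$, and the second gives $\mathbb Eh^2\le Cj$. Differentiating the sum over successful transcripts now gives $|\theta_j'|\le\mathbb E|h|\le C\sqrt j$ and $|\theta_j''|\le2\mathbb Eh^2\le Cj$. Thus
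$$
|\theta_j'(p)-\theta_j'(p')|\le C\min\{\sqrt j,\ j|p-p'|\}\le Cj^{3/4}|p-p'|^{1/2}.
$$
The number of components is the sum, over open vertices, of the reciprocal component size. So $\Phi(p)$ is the average over vertices of
$$p-\sum_{j\ge2}\frac{\theta_j(p)}{j(j-1)}.$$
Summing the preceding estimate proves (10).

*Step 3: fixed sample size.* Apply (10) to $G_r^a(X_{[3n+1]})$ and average over the points. The derivative in $p$ of an expectation is the sum of the expected effects of opening each vertex. The averaged derivative $\Phi'(p)$ is therefore $1-\mathbb Eq_{n_p}$, where $n_p\sim\operatorname{Bin}(3n,p)$.

By (9), we may assume $n\ge64$. Set $w=n^{2/3}\le n/4$ and
$$
p_-=\frac{n-w}{3n},\qquad p_+=\frac{n+s+w}{3n}.
$$
By Chebyshev's inequality, each of the events $n_{p_-}\in[n-2w,n]$ and $n_{p_+}\in[n+s,n+s+2w]$ fails with probability at most $n/w^2$. Using (8) and then (10),
$$
q_n-q_{n+s}\le\mathbb Eq_{n_{p_-}}-\mathbb Eq_{n_{p_+}}+Cn^{-1/3}
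\le C\Big(\frac{s+w}n\Big)^{1/2}\le C(s/n)^{1/6}.
$$
Together with (9), this proves the proposition. ∎

### A.3 Proof of Proposition 2

Put $U=X_{[m-s]}$ and
$$
\gamma_\phi(U)=\iint\min\{1,|J_\phi(z;U)-J_\phi(z';U)|\}\,d\mu(z)\,d\mu(z').
$$
Given $U$ and $\phi$, draw $s$ independent pairs of independent points. Label each pair $Z_i^+,Z_i^-$ so that $J_\phi(Z_i^+;U)\ge J_\phi(Z_i^-;U)$. For independent uniform signs $\sigma_i$, the configuration $U+\sum_iZ_i^{\sigma_i}$ has the conditional law of $X$, and we identify it with $X$. Let $\mathcal E=\{|F_\phi-c|\le\rho\}$.

The variables
$$g_i=\min\{1,J_\phi(Z_i^+;U)-J_\phi(Z_i^-;U)\}\in[0,1]$$
are conditionally independent with mean $\gamma_\phi(U)$. Let $Y_i=X\setminus Z_i^{\sigma_i}$ and
$$
\zeta_i=\sum_{\pm}|J_\phi(Z_i^\pm;Y_i)-J_\phi(Z_i^\pm;U)|.
$$
This sum does not depend on the labelling of pair $i$. Since $|\phi'|\le2$, equation (5) and Proposition 1 give $\mathbb E\zeta_i\le C(s/m)^{1/6}$.

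Write $\partial_i$ for the value at $\sigma_i=+1$ minus the value at $\sigma_i=-1$. Then $\partial_iF_\phi\ge g_i-\zeta_i$. Let $H$ be the projection of $F_\phi-c$ onto $[-\rho-1,\rho+1]$. We claim that
$$
\partial_iH\ge g_i\mathbf 1_{\mathcal E}-\zeta_i.
$$
Indeed, if $\partial_iF_\phi<0$, then $\partial_iH\ge\partial_iF_\phi$. Otherwise $\partial_iH\ge0$, and on $\mathcal E$ it is at least $\min\{1,\partial_iF_\phi\}$.

Averaging over the signs alone gives
$$
\sum_i\mathbb E_\sigma\partial_iH=2\,\mathbb E_\sigma\Big[H\sum_i\sigma_i\Big]\le2(\rho+1)\sqrt s.
$$
Also $\mathbb E|s^{-1}\sum_ig_i-\gamma_\phi(U)|\le s^{-1/2}$. Hence
$$
\mathbb E[\gamma_\phi(U)\mathbf 1_{\mathcal E}]\le C\big(\rho/\sqrt s+(s/m)^{1/6}\big). \tag{11}
$$

It remains to replace $\gamma_\phi(U)$ by $\pi(X)$. Let $\gamma$ denote $\gamma_\phi$ for $\phi(t)=t$. By (5) and (7), $\mathbb E|\gamma_\phi(U)-\gamma(U)|\le8\varepsilon$. By symmetry,
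$$\gamma(U)=2\iint\min\{1,(J(z;U)-J(z';U))_+\}\,d\mu(z)\,d\mu(z').$$
If $\mu\{J(\cdot;U)\le0\}\ge1/2$, this is at least $\pi_a(U)$. Otherwise it is at least $\pi_b(U)$. So $\pi(U)\le\gamma(U)$. Finally, Proposition 1 gives $\mathbb E|\pi(X)-\pi(U)|\le C(s/m)^{1/6}$. These estimates and (11) finish the proof. ∎

### A.4 A lemma on trees

The next lemma is deterministic. The word *connected* refers to $\mathcal T=\mathcal T(V)$.

**Lemma 1.** *Let $V$ have $m$ points, and let $K$ be an integer with $3\le K<m/2$. There is a list of pairs $(B,z)$, with $z\in B\subseteq V$, $B$ connected and $|B|\le K$, such that*
$$
R_a(V)\le Cm\frac{\log K}K+\sum_{(B,z)}\min\{1,J(z;V\setminus B)_+\}.
$$
*Each vertex belongs to the set $B$ of at most $CK^3$ entries, counting repetitions.*

*Proof. Step 1: one cluster for each edge.* Kruskal's algorithm uses each edge $e\in\mathcal T$ to merge two clusters. Let $A_e$ be the smaller one, choosing either in a tie. It is connected, and $a(A_e,V\setminus A_e)=a(e)$.

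Successive sets $A_e$ containing a given vertex at least double in size. So each vertex lies in at most $\kappa=1+\log_2K$ of those with $|A_e|\le K$.

At most $m/K$ edges have $|A_e|>K$. Indeed, each such merge reduces the number of clusters larger than $K$. That number increases only when two clusters of size at most $K$ form one larger than $K$, and the clusters formed in this way are disjoint.

Undoing the merges shows that $\mathbf 1_V$ and the indicators $\mathbf 1_{A_e}$ span every cluster indicator. They therefore form a basis of $\mathbb R^V$. Let $\mathcal T'$ be a minimum spanning tree for $a\wedge b$. A function with zero increments along $\mathcal T'$ is constant, so the square matrix
$$\big(\mathbf 1_{A_e}(x)-\mathbf 1_{A_e}(y)\big)_{e\in\mathcal T,\ xy\in\mathcal T'}$$
is invertible. A nonzero term of its determinant matches each $e$ with a distinct edge of $\mathcal T'$ that leaves $A_e$.

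Choose $x_e\in A_e$ and $y_e\notin A_e$ minimizing $b(x_e,y_e)$. The matched edge has weight at least $\min\{a(e),b(x_e,y_e)\}$. Hence
$$
R_a(V)\le\sum_e\xi_e,\qquad \xi_e=(a(e)-b(x_e,y_e))_+\le1. \tag{12}
$$

*Step 2: insertion after a deletion.* Let $z\in B$. If $V\setminus B$ is nonempty and connected, (T2) gives
$$
I_a(z;V\setminus B)=a(z,V\setminus B). \tag{13}
$$
Suppose instead that $V\setminus B$ has two components $P,Q$. Put $\alpha=a(z,P)$, $\alpha'=a(z,Q)$ and $w=a(P,Q)$. By (T2), the trees on $P$ and $Q$ are kept both before and after inserting $z$. Thus
$$
I_a(z;V\setminus B)=\min\{\alpha,\alpha',\alpha+\alpha'-w\}
\ge a(z,V\setminus B)-(w-\alpha')_+. \tag{14}
$$

*Step 3: cutting the tree.* The two *sides* of an edge are the components left by its removal. Call an edge a *core edge* if both sides have more than $K$ vertices. The core edges form a subtree, which may be empty.

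For a core vertex $v$, let $H(v)$ be its component after all core edges are removed. These sets are disjoint. A leaf $v$ of the core has $|H(v)|>K$, so the core has at most $m/K$ leaves and at most $m/K$ branch vertices. Mark all of them.

Walk along each remaining path of core vertices while summing $|H(v)|$. Whenever the sum exceeds $K$, mark the current vertex and restart the sum. In total, at most $3m/K$ vertices are marked. The unmarked core vertices form at most $3m/K$ paths, called *spines*, and $\sum|H(v)|\le K$ on each spine.

Discard from (12) all $e$ for which $|A_e|>K$ or $A_e$ contains a marked vertex. This costs at most $(1+3\kappa)m/K$.

*Step 4: the list.* For each remaining $e$, let $e^*$ be the edge by which the tree path from $x_e$ to $y_e$ leaves $A_e$. Then $a(e^*)\ge a(e)$, and $e^*$ separates $A_e$ from $y_e$.

Suppose first that $e^*$ is not a core edge. Let $B$ be its side of size at most $K$, and let $z$ be whichever of $x_e,y_e$ lies in $B$. By (13) and (T1), $I_a(z;V\setminus B)\ge a(e^*)\ge a(e)$. By (5), $I_b(z;V\setminus B)\le b(x_e,y_e)$. Therefore
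$$\xi_e\le\min\{1,J(z;V\setminus B)_+\}.$$

Suppose next that $e^*$ is a core edge. Its endpoint in $A_e$ is a vertex $v_i$ of a spine $v_1,\ldots,v_q$. Put $H_j=H(v_j)$, and let $H_0,H_{q+1}$ be the two parts of $\mathcal T$ beyond the ends of the spine. Orient the spine so that $y_e\in P=H_0\cup\cdots\cup H_{i-1}$. Set
$$B=H_i\cup\cdots\cup H_q,\qquad Q=H_{q+1},\qquad z=x_e.$$
Since $A_e$ is connected and has no marked vertex, $A_e\subseteq B$. If $z\in H_l$, then $v_i,\ldots,v_l\in A_e$.

The numbers $w_j=a(H_0\cup\cdots\cup H_j,Q)$, for $0\le j\le q$, are nonincreasing and depend only on the oriented spine. We have $a(P,Q)=w_{i-1}$, $a(z,Q)\ge w_l$ and $a(z,V\setminus B)\ge a(e)$. Equations (14) and (5) give
$$
\xi_e\le\min\{1,J(z;V\setminus B)_+\}+\sum_{j=i}^l(w_{j-1}-w_j).
$$
Each $v_j$ lies in at most $\kappa$ of the remaining sets $A_e$. The last terms therefore sum to at most $\kappa(w_0-w_q)\le\kappa$ for each oriented spine, and to at most $6\kappa m/K$ overall. This proves the inequality.

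*Step 5: overlap.* The sides of size at most $K$ that contain a given vertex are nested, because $2K<m$. So the vertex lies in at most $K$ distinct sets of the first kind. It lies in at most $2K$ of the second kind.

For a given $B$ of either kind, $A_e$ meets $B$ or, in the first case, contains its unique tree neighbour. Hence at most $(K+1)\kappa$ edges $e$ produce it. The overlap is at most $3K(K+1)\kappa\le CK^3$. ∎

### A.5 A lemma on deletions

The sets in Lemma 1 depend on the batch, so $X\setminus B$ is not an independent sample. We now bound the resulting bias.

Say that $y$ is *visible from $x$ over $U$* if no path from $x$ to $y$ through points of $U$ consists of pairs earlier than $xy$. Put
$$\lambda(x;U)=m\,\mu\{y:\ y\text{ is visible from }x\text{ over }U\}.$$
This number does not increase when $U$ grows.

Call $B\subseteq X$ *good* if it is connected in $\mathcal T(X)$, has at most $K$ points, and satisfies $\lambda(x;X\setminus B)\le K^5$ for all $x\in B$. Connected subsets of good sets are good. Call a vertex $x$ *bad* if $\lambda(x;X\setminus B)>K^5$ for some $B\ni x$ with $|B|\le K$.

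**Lemma 2.** *Let $3\le K<m/2$. The expected number of bad vertices is at most $Cm/K^4$. For every measurable $\Psi(z;U)\ge0$ that is symmetric in the points of $U$,*
$$
\mathbb E\sum_{B\text{ good}}\ \sum_{z\in B}\Psi(z;X\setminus B)
\le mK^{7K}\max_{1\le k\le K}\mathbb E\Psi(Z;X_{[m-k]}).
$$

*Proof.* The first claim uses the sampling method of Clarkson and Shor (1989). Let $\mathcal V$ be the event that $Z$ is visible from $X_1$ over $X\setminus B$ for some $B\ni X_1$ with $|B|\le K$. Form $\Gamma$ by keeping each of $X_2,\ldots,X_m$ independently with probability $1/K$.

On $\mathcal V$, the set $\Gamma$ avoids a witnessing $B$ with conditional probability at least $(1-1/K)^{K-1}\ge1/\mathrm e$. In that case $X_1Z\in\mathcal T(\Gamma+X_1+Z)$ by (T3). Given the kept indices, exchangeability shows that this edge is present with probability $2/(|\Gamma|+2)$. Since $\mathbb E(|\Gamma|+1)^{-1}\le K/m$, we obtain $\mathbb P(\mathcal V)\le2\mathrm eK/m$. Thus
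$$\mathbb E\max_{B\ni X_1,\ |B|\le K}\lambda(X_1;X\setminus B)\le2\mathrm eK,$$
and Markov's inequality proves the first claim.

For the second, fix the indices of a set $B$ of size $k$ and of $z\in B$. Condition on $z$ and $U=X\setminus B$. If $B$ is good, then one of the $k^{k-2}$ trees on $B$, rooted at $z$, has the following property: each child is visible from its parent over $U$, and each parent $x$ has $\lambda(x;U)\le K^5$.

For a fixed tree, integrating out leaves one at a time bounds the probability of this property by $(K^5/m)^{k-1}$. The total coefficient of $\mathbb E\Psi(Z;X_{[m-k]})$ is at most
$$
\binom mk\,k\,k^{k-2}(K^5/m)^{k-1}\le m(\mathrm eK^5)^k.
$$
Summing over $k\le K$ completes the proof. ∎

### A.6 Proof of Proposition 3

Since $R_a\le m$, we may assume that $\varepsilon$ is below a small absolute constant. Set
$$K=\Big\lfloor\frac{\log(1/\varepsilon)}{20\log\log(1/\varepsilon)}\Big\rfloor.$$
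Then $3\le K<m/2$, $K^{10K}\le\varepsilon^{-1/2}$ and $(\log K)/K\le C\omega(\varepsilon)$.

Apply Lemma 1 to $X$. An entry whose set is not good contains a bad vertex. By the overlap bound and Lemma 2, such entries contribute at most $Cm/K$ in expectation.

For the other entries, define
$$
\Psi_1(z;U)=\min\{1,J(z;U)_+\}\,\mathbf 1\{\pi_a(U)\le2\varepsilon\},\qquad
\Psi_2(z;U)=\frac{|\pi_a(U+z)-\pi_a(U)|}{\varepsilon}.
$$
Let $n\ge m/2$. The definition of $\pi_a$ gives $\mathbb E\Psi_1(Z;X_{[n]})\le2\varepsilon$. Proposition 1 with $s=1$ gives $\mathbb E\Psi_2(Z;X_{[n]})\le Cm^{-1/6}/\varepsilon\le C\varepsilon$.

Order a good set $B$ as $z_1,\ldots,z_k$ so that every prefix $B_j=\{z_1,\ldots,z_j\}$ is connected, and hence good. Then
$$
\min\{1,J(z;X\setminus B)_+\}\,\mathbf 1\{\pi_a(X)\le\varepsilon\}
\le\Psi_1(z;X\setminus B)+\sum_{j=1}^k\Psi_2(z_j;X\setminus B_j).
$$
Indeed, if $\pi_a(X)\le\varepsilon$ and $\pi_a(X\setminus B)>2\varepsilon$, the last sum exceeds one by the triangle inequality.

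Each pair $(B,z)$ or $(B_j,z_j)$ arises from at most $CK^3$ entries. Lemma 2 now yields
$$
\mathbb E[R_a\mathbf 1\{\pi_a\le\varepsilon\}]
\le Cm\frac{\log K}K+CmK^{7K+3}\varepsilon\le C\omega(\varepsilon)m.\qquad∎
$$

### A.7 Proof of Theorem 1

Since $M\le m$, we may assume that $\varepsilon=\delta^{1/12}$ is at most $1/16$. Let $\mathcal E=\{|F-c|\le\delta\sqrt m\}$. Proposition 2, with $\phi(t)=t$, $s=\lceil\delta m\rceil$ and $\rho=\delta\sqrt m$, gives $\mathbb E[\pi\mathbf 1_{\mathcal E}]\le C\delta^{1/6}$. Hence $\mathbb P(\mathcal E,\ \pi>\varepsilon)\le C\varepsilon$.

As $\varepsilon\ge m^{-1/12}$, Proposition 3 gives
$$
\mathbb E[M\mathbf 1_{\mathcal E}]
\le\mathbb E[R_a\mathbf 1\{\pi_a\le\varepsilon\}]
+\mathbb E[R_b\mathbf 1\{\pi_b\le\varepsilon\}]+C\varepsilon m
\le C\omega(\varepsilon)m.
$$
Finally, $\omega(\varepsilon)\le12\,\omega(\delta)$. The second assertion follows from (3). ∎

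### A.8 Proof of Theorem 2

*Proof of 1.* We may assume $\delta^{1/4}\le1/16$. By Chebyshev's inequality, $|F-\mathbb EF|\le\delta^{1/4}\sqrt m$ except with probability $\delta^{1/2}$. Theorem 1 with $c=\mathbb EF$ gives $\mathbb EM\le C\omega(\delta)m$. Now use (3) and $\mathbb E|F|\le|\mathbb EF|+\sqrt{\delta m}$.

*Proof of 2.* The first inequality follows from (3). For the second, assume $m\ge2$ and choose one neighbour of $z$ in each component counted by $k_r^a(z;U)$. If $\rho$ is their largest feature distance from $z$, their mutual feature distances exceed $\rho$. A volume comparison gives $k_r^a\le3^d$. The same holds for $b$, so $|J|\le3^d$.

The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) bounds the variance by $\sum_i\mathbb E(F-F_i)^2$ for any square-integrable $F_i$ not depending on $X_i$. Taking $F_i=F(X\setminus X_i)$ gives
$$
\operatorname{Var}F\le3^dm\,\mathbb E|J(Z;X_{[m-1]})|. \tag{15}
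$$

Write $J=j_a-j_b$, where $j_a(z;U)=R_a(U+z)-R_a(U)$ and $j_b$ is defined likewise. Fix $1\le s\le m/2$. Insert into $X$, one at a time, those points among $X_{m+1},\ldots,X_{m+s}$ for which $j_a(X_i;X)<0$. The final value of $R_a$ is nonnegative. The maximum in Proposition 1, applied to $a$ and $a\wedge b$, covers all intermediate configurations. Thus
$$
0\le\mathbb ER_a-s\,\mathbb Ej_a(Z;X)_-+Cs(s/m)^{1/6}.
$$
Similarly, delete from $X$ those of its last $s$ points for which $j_a(X_i;X_{[m-s]})>0$. This gives
$$
0\le\mathbb ER_a-s\,\mathbb Ej_a(Z;X_{[m-s]})_++Cs(s/m)^{1/6}.
$$
The same estimates hold for $j_b$. One more use of Proposition 1 yields
$$
\mathbb E|J(Z;X_{[m-1]})|\le2\,\mathbb ER/s+C(s/m)^{1/6}.
$$
Put $\varepsilon=(\mathbb ER+1)/m$ and take $s=\lceil\varepsilon^{6/7}m\rceil$. The right side is at most $C\varepsilon^{1/7}$. If this $s$ exceeds $m/2$, the same bound on $\mathbb E|J|$ follows from (7). Substitution in (15) finishes the proof. ∎

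### A.9 Proof of Proposition 4

Fix $r<1$. For $j\ge2$, consider the event that $b(X_1,X_j)\le r<a(X_1,X_j)$ and every other batch point $y$ has $(a\wedge b)(X_1,y)=1$. These events are disjoint. On each, $X_1$ is counted on the left side of (4). Since $(1-\Lambda/m)^{m-2}\ge\mathrm e^{-2\Lambda}$, integration over $r$ gives
$$
m(m-1)\,\mathrm e^{-2\Lambda}\,\mathbb E(a-b)_+(X_1,X_2)\le2\,\mathbb ER_a.
$$
Adding the symmetric estimate proves the first claim.

For the second, we use the cellular stability theorem of Skraba and Turner (2020). For two filtrations of one finite complex, it bounds the sum of the $W_1$ distances over all degrees by the sum over simplices of the absolute differences of filtration values. Our ground metric changes this only by an absolute factor.

A Rips simplex contributes at most the sum of $|a-b|$ over its edges. It contributes nothing unless $a\wedge b<1$ on all its edges. Given $X_i,X_j$, the expected number of such simplices containing both is at most $(1+\Lambda/m)^{m-2}\le\mathrm e^\Lambda$. The second claim therefore follows from the first. ∎

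### A.10 Proof of Proposition 5

Take $q=\lfloor m/(20\log(1/\delta))\rfloor$. The hypotheses imply $m\ge256$ and $q\ge1$, so $q\ge m/(40\log(1/\delta))$.

Let $N_a,N_b$ count the teacher and student observations that do not occur in the batch. All positive bars have length one, so $W_1(D_T,D_S)=|N_a-N_b|$. Each of the $2q$ teacher observations is missed with probability at most $\delta^{10}$, and these events are pairwise negatively correlated. The same holds for the student. Thus $N_a-N_b$ has mean zero and variance at most $8q\delta^{10}$, and
$$\mathbb P(W_1>\delta\sqrt m)\le8\delta^8\le1/4.$$

Each point of $\Omega$ is missed with probability at most $\delta^5$. By Markov's inequality, with probability at least $3/4$, at least $q/2$ values of the first coordinate have all four of their points sampled. Each such value contributes one to both $R_a$ and $R_b$, and the other contributions are nonnegative. The expectation in the statement is therefore at least $q/4$. ∎

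### A.11 Proof of Corollary 1

Both embeddings are bi-Lipschitz, so Proposition 4 applies with $\Lambda$ independent of $m$. With Theorem 1, it gives $m\,\mathbb E|a-b|(X_1,X_2)\to0$.

In a chart where $\mu$ has density $p$, substitute $y=x+m^{-1/d}v$. Fatou's lemma gives
$$
\iint p(x)^2\,\big|\min\{1,\|df_T(x)v\|\}-\min\{1,\|df_S(x)v\|\}\big|\,dv\,dx=0.
$$
By continuity and homogeneity, $\|df_T(x)v\|=\|df_S(x)v\|$ for all $x$ and $v$. ∎

### A.12 Proof of Theorem 3

*Step 1: approximation.* Let $\Sigma$ be the support of the limiting law with $0$ removed. The functions $t\mapsto\mathrm e^{ut/\eta^2}$, $u\in\Sigma$, span a dense subspace of $C^1[0,1]$. Indeed, a continuous functional that annihilates them defines an entire function of $u$ with infinitely many zeros in $[0,1]$. This function vanishes identically, and differentiating at zero shows that the functional annihilates all polynomials.

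Fix $\varepsilon\in(0,1)$. Approximate $(1+t)\mathrm e^{t^2/(2\eta^2)}$ in this way, and multiply by $t(1+t)^{-1}\mathrm e^{-t^2/(2\eta^2)}$. We obtain $u_1,\ldots,u_l\in\Sigma$ and coefficients $c_j$ such that
$$
\Big\|\Big(\sum_jc_j\phi_{v_j}\Big)'-1\Big\|_\infty<\varepsilon \tag{16}
$$
when $v_j=u_j$. By continuity, (16) holds for all $v_j$ in small open intervals $O_j\ni u_j$. Choose these intervals and $\theta>0$ so that $O_j\subset[\theta,\infty)$ and, with probability tending to one, every $O_j$ contains at least $\theta m$ teacher lengths.

*Step 2: choosing the centres from a sub-batch.* Fix $h\in(0,1/4)$, and put $s=\lceil hm\rceil$ and $U=X_{[m-s]}$. Among the edges of $\mathcal T(U)$ with length in $O_j$, choose one uniformly and let $v_j$ be its length. If there is none, put $v_j=u_j$. The function $\phi=\sum_jc_j\phi_{v_j}$ is admissible in Proposition 2.

Let $N$ count the edges of $\mathcal T(X)$ with an endpoint outside $U$. Exchangeability gives $\mathbb EN\le2s$. By (T2), all other edges belong to $\mathcal T(U)$, so at most $N$ edges of $\mathcal T(U)$ are absent from $\mathcal T(X)$.

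Put $\zeta=h/\sum_j|c_j|$. Call an edge of $\mathcal T(X)$ *exceptional* if its length $v$ satisfies $v\ge\theta$ and $|F_{\phi_v}|>\zeta\sqrt m$. Since $L_a\le m$, each exceptional edge contributes at least $\theta\zeta^2/(2\tau^2)$ to (6). Their number is therefore $o(m)$ in probability.

Except with probability $O(h/\theta)+o(1)$, we have $N\le\theta m/2$, and each choice above is made among at least $\theta m/2$ edges. If all chosen edges belong to $\mathcal T(X)$ and are not exceptional, then $|F_\phi|\le h\sqrt m$. Hence
$$
\limsup_{m\to\infty}\mathbb P(|F_\phi|>h\sqrt m)\le Clh/\theta. \tag{17}
$$

*Step 3: conclusion.* Proposition 2 with $\rho=h\sqrt m$, together with (17), gives
$$
\limsup_{m\to\infty}\mathbb E\pi\le C\big(h^{1/6}+\varepsilon+lh/\theta\big).
$$
Let $h\to0$ and then $\varepsilon\to0$ to obtain $\mathbb E\pi\to0$. For each fixed $\varepsilon'\le1/16$ and large $m$, Proposition 3 gives $\mathbb EM/m\le C\omega(\varepsilon')+\mathbb P(\pi>\varepsilon')$. Thus $\mathbb EM/m\to0$.

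By (2) and (16), $|F-F_\phi|\le\varepsilon m$. Taking the same limits in (17) shows that $F/m\to0$ in probability. Since $|F|\le m$, equation (3) gives $\mathbb ER/m\to0$. ∎
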